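# A Short Proof of the Total Variation Bound for Self-Consuming Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Fu, Zhang, Wang, Tian and Tao (2024). It bounds the total variation (TV) distance between the real data distribution and a diffusion model retrained on mixtures of real and synthetic data. The original proof compares three gradient flows and relies on Rademacher complexity. We give a short proof that compares the trained network with one fixed network. Its main tool is an elementary covariance inequality, applied once to the neurons and once to the samples. The proof recovers the $n^{-1/4}$ rate with the same width, stopping time and propagation coefficients. It needs neither smoothness of the data nor a bound on the parameters during training. The original proof omits two approximation errors in its last step. We eliminate one, keep the other explicit, and show that it cannot be deleted in general.

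## 1. Introduction

Samples produced by generative models now find their way into the training sets of later models. Each generation therefore inherits the errors of its predecessors and adds errors of its own. Experiments show that this self-consuming loop can erode quality and diversity, and that real data counteracts the erosion (Shumailov et al., 2023; Alemohammad et al., 2024).

Fu et al. (2024, Theorem 4.1) quantified this effect for diffusion models with a random feature score network. With $n$ samples, width of order $n$ and training time of order $\sqrt n$, one generation adds a TV error of order $n^{-1/4}$. These errors accumulate with weights determined by the mixing proportions. Most of their proof concerns a single generation, where they track the empirical, population and infinite-width gradient flows and estimate the gaps between them.

We show that the empirical flow alone suffices. Our contributions are as follows.

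1. We give a short proof of the theorem. The only substantial results quoted are Girsanov's theorem and the inequalities of Pinsker and McDiarmid.

2. We weaken the hypotheses and sharpen the bound. No bound on the trained parameters is assumed, and the explicit dimension factor disappears.

3. We account for the two approximation errors that the original proof omits. The finite-width error is absorbed into the rate. The infinite-width error must remain, as an example shows.

## 2. Related Work

Bertrand et al. (2024) studied the stability of iterative retraining in parameter space. Fu et al. (2024) obtained distributional bounds by building on the analysis of early-stopped diffusion models in Yang (2022) and Li et al. (2023). Later work addresses different questions. Fu et al. (2025) study generalization through recursive stability. Khelifa et al. (2026a) bound the accumulated $\chi^2$-divergence, taking the score errors as given, and Khelifa et al. (2026b) characterize the limiting distribution. We know of no other proof of the theorem considered here.

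Our ingredients have clear precedents.

- Integration by parts in the score matching loss is due to Hyvärinen (2005), and its link to denoising to Vincent (2011). Sriperumbudur et al. (2017) and Zhou et al. (2020) use the resulting quadratic structure to analyze kernel score estimators.
- Comparing a covariance operator with its regularized empirical version is standard in kernel regression (Caponnetto and De Vito, 2007). Bach (2017) approximates RKHS functions by a ridge fit on random features, as we do.
- We prove the covariance comparison with the regret bound of Zinkevich (2003), following the passage from regret bounds to tail bounds in Rakhlin and Sridharan (2017).
- The inequality we use for gradient flow is classical. Paik et al. (2025) develop such inequalities as a tool for statistical analysis.
- The passage from score error to sampling error follows Song et al. (2021) and Chen et al. (2023).

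What we add is their combination into a short argument. Each of these steps is proved below in the form we need.

## 3. Background

### 3.1. The Self-Consuming Loop

Let $p_0$ be the real data distribution on $\mathbb R^d$. Generation $k\ge0$ draws $n_k$ i.i.d. samples from

$$p_k=\alpha_kp_0+\sum_{j=1}^k\beta_k^j\,p_{\theta_j},$$

where the weights are nonnegative and sum to one. A freshly drawn network of width $m_k$ is trained on these samples for time $\tau_{k+1}$, producing the model $p_{\theta_{k+1}}$. We write $TV(p,q)=\frac12\int|p-q|$.

### 3.2. Diffusion Models

We describe one generation, with target $p=p_k$, samples $x^1,\dots,x^n$ and width $m$. Matrices carry the Frobenius norm and inner product.

**Forward and reverse processes.** The forward process is $dx=f(x,t)\,dt+g(t)\,dW_t$ on $[0,T]$, with $x(0)\sim p$. Its marginals are $p_t$, written $p_{k,t}$ when the generation matters, and its transition densities are $p_{t|0}$. The reversal $Y_r=x(T-r)$ satisfies

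$$dY_r=\big[-f+g^2\nabla\log p_{T-r}\big](Y_r)\,dr+g\,d\bar W_r, \tag{1}$$

with $f$ and $g$ evaluated at time $T-r$ (Anderson, 1982). The model $p_\theta$ is the law at $r=T$ when (1) starts from a prior $\pi$ and the score is replaced by a network $s_\theta$.

We assume the usual regularity behind this setup. The drift $f$ is uniformly Lipschitz in $x$, and $f(0,\cdot)$ and $g$ are bounded. For $t>0$, the densities $p_t$ and $p_{t|0}(\cdot|x)$ are $C^1$ with finite Fisher information, and (1) is valid. These conditions hold, for example, for the Ornstein–Uhlenbeck process with any compactly supported $p$.

**Score networks.** Let $\sigma$ be the ReLU, $e(t)$ a time embedding, and $\psi_{w,u}(x,t)=\sigma(w^\top x+u^\top e(t))$. The neurons $(w_j,u_j)$ are i.i.d. from a law $\rho_0$ on $\{\|w\|_1+\|u\|_1\le1\}$, independently of the samples and of earlier generations. The finite-width and infinite-width networks are

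$$s_\theta=\sum_{j=1}^m\theta^j\phi_j,\quad \phi_j=\frac{\psi_{w_j,u_j}}{\sqrt m},\qquad\qquad \bar s_a=\mathbb E_{\rho_0}\big[a(w,u)\,\psi_{w,u}\big].$$

Here $\theta\in\mathbb R^{d\times m}$ has columns $\theta^j$, and $a\in L^2(\rho_0;\mathbb R^d)$. This is the normalization of Fu et al. (2024, Appendix C). Their RKHS norms are $\|\theta\|$ and $\|a\|=\|a\|_{L^2(\rho_0)}$.

**Loss objectives.** Let $\lambda(t)\ge0$ be a weighting function and let $\mathbb E_t$ average over $t\in[0,T]$. Write $\|\cdot\|_\mu$ for the $L^2$ norm under $\mu(dx,dt)=T^{-1}\lambda(t)p_t(x)\,dx\,dt$. The score matching loss is

$$\widetilde{\mathcal L}(\theta)=\|s_\theta-\nabla\log p_t\|_\mu^2 .$$

The denoising loss on the training set is

$$\hat{\mathcal L}(\theta)=\frac1n\sum_{l=1}^n\mathbb E_t\Big[\lambda(t)\,\mathbb E_{y\sim p_{t|0}(\cdot|x^l)}\big[\|s_\theta(y,t)\|^2-2s_\theta(y,t)\cdot\nabla\log p_{t|0}(y|x^l)\big]\Big].$$

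We have expanded the usual square and removed the term that does not involve $\theta$.

**Training.** The parameters follow $\frac d{d\tau}\hat\theta(\tau)=-\nabla\hat{\mathcal L}(\hat\theta(\tau))$ from an initial value $\theta_0$, and $\theta_{k+1}=\hat\theta(\tau_{k+1})$.

## 4. Theoretical Results for Self-Consuming Diffusion Models

### 4.1. General Data Cycle: One Flow and One Reference Network

**Theorem 4.1.** *Let $i\ge0$, $\delta\in(0,1)$ and $K\ge1$. Suppose that for all $0\le k\le i$ and $t\in[0,T]$:*

1. *$p_k$ is supported in a fixed cube, and every coordinate of $x(t)$ has second moment at most $K^2$ when $x(0)$ is any point of that cube;*
2. *$\|e(t)\|_\infty\le K$, $\lambda(t)\le K$ and $g(t)^2\le K\lambda(t)$;*
3. *$m_k\ge n_k/K$ and $\sqrt{n_k}/K\le\tau_{k+1}\le K\sqrt{n_k}$.*

*Let $a_k\in L^2(\rho_0;\mathbb R^d)$ be any coefficient function determined by $p_k$, such as the infinite-width optimum. With the initialization $\theta_0$ and measure $\mu$ of generation $k$, put*

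$$R_k=1+\|\theta_0\|+\|a_k\|,\qquad \varepsilon_k=\|\bar s_{a_k}-\nabla\log p_{k,t}\|_\mu .$$

*Then, with probability at least $1-\delta$,*

$$TV(p_{\theta_{i+1}},p_0)\le\sum_{k=0}^iA_k\left(CR_k\,n_k^{-1/4}\sqrt{\log\frac{3(i+1)}\delta}+C\varepsilon_k+\sqrt{\tfrac12KL(p_{k,T}\|\pi)}\right),$$

*where $A_i=1$, $A_k=\sum_{j=k+1}^i\beta_j^{k+1}A_j$ for $k<i$, and $C$ depends only on $K$ and $T$.*

**Proof sketch of Theorem 4.1.** Fix a generation and let $\eta=n^{-1/2}$. Lemma A.1 shows that a covariance operator $B$ and its empirical version $\hat B$ satisfy $B\preceq C(\hat B+\eta I)$ with high probability.

Applied to the neurons, this yields a reference network $\vartheta$ of norm $O(R)$ within $O(R\sqrt\eta)$ of $\bar s_a$. Since $\vartheta$ does not depend on the samples, the empirical gradient at $\vartheta$ is an i.i.d. average and concentrates.

Convexity then bounds the distance from the trained network to $\vartheta$ in the regularized empirical norm. Lemma A.1, applied to the samples, transfers this bound to the population norm. Girsanov's theorem converts it to TV distance, and a weighted sum over generations finishes the proof. The details are in Appendices A and B.

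**Remark 4.2. Comparison with Previous Work.** The original proof follows three gradient flows and bounds the Rademacher complexity of a product of function classes. It imports three lemmas from Li et al. (2023), five results on Rademacher complexity, and the KL bound of Song et al. (2021). The present proof follows one flow and controls the gradient noise at one point. It imports none of these results.

### 4.2. The Original Statement: Hypotheses and Approximation Error

Conditions 1–3 hold in the setting of Fu et al. They assume compact support, bounded $e$ and $\lambda$, $m_k\asymp n_k$ and $\tau_{k+1}\asymp\sqrt{n_k}$, and their proof takes $\lambda=g^2$. The moment bound in Condition 1 holds for some $K$ because $f$ is Lipschitz. For the Ornstein–Uhlenbeck process this $K$ is independent of $d$. Their proof absorbs a stronger bound, on $\|x(t)\|_\infty$, into its constants.

They also treat the norms of the initialization and of the optimum $a^*$ as constants, so that $R_k=O(1)$ for $a_k=a^*$. Reading their bounds entrywise gives $R_k=O(\sqrt d)$ instead. The following corollary covers both readings.

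**Corollary 4.3.** *In Theorem 4.1, suppose that $R_k\lesssim\sqrt d$, $i\ge1$ and $di/\delta\ge2$. Then, with probability at least $1-\delta$,*

$$TV(p_{\theta_{i+1}},p_0)\lesssim\sum_{k=0}^iA_{i-k}\left(n_{i-k}^{-1/4}\sqrt{d\log\frac{di}\delta}+\sqrt{KL(p_{i-k,T}\|\pi)}+\varepsilon_{i-k}\right).$$

This follows from $\log(3(i+1)/\delta)\le\log(6di/\delta)\le4\log(di/\delta)$.

The inequality printed by Fu et al. is this one without $\varepsilon_{i-k}$. Their proof arrives at a bound with two additional terms, $\sqrt{\widetilde{\mathcal L}(\theta^*)}$ and $\sqrt{\bar{\tilde{\mathcal L}}(\bar\theta^*)}$, and then explicitly omits both. The second is our $\varepsilon_k$ with $a_k=a^*$, and the first does not occur in our bound. Corollary 4.3 thus gives their theorem under their own convention. It gives the printed inequality literally whenever $\varepsilon_k$ is at most of the order of the other two terms.

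**Remark 4.4. The Approximation Error Cannot Be Deleted.** Take $d=T=1$, $f=0$, $g=\lambda=e=1$ and $\theta_0=0$. Let $\rho_0$ be the point mass at $(w,u)=(0,1)$. Let $p_0$ be a smooth density supported in $[-c,c]$ with $c\le\frac12$, and take $i=1$ and $\alpha_1=1$.

Every network is then a constant function. Scores have mean zero, so $a^*=0$ and the flow stays at $0$. All the printed hypotheses hold. However, the model $\pi*\mathcal N(0,1)$ has density below $0.4$, so $TV(p_{\theta_2},p_0)\ge0.6$ for every sample size.

For $\pi=\mathcal N(0,1)$, convexity gives $KL(p_{0,T}\|\pi)\le c^2/2$. The printed right-hand side therefore tends to zero as $n_1\to\infty$ and $c\to0$. For $\pi=p_{0,T}$, it tends to zero even with $p_0$ fixed.

**Remark 4.5. The Constant on the Prior Term.** Consider $dx=-x\,dt+\sqrt2\,dW_t$ with $\pi=\mathcal N(0,I)$. Each coordinate of $x(T)$ is at most $K+\sqrt{1-e^{-2T}}\,Z$ with $Z$ standard normal. Comparing Gaussian tails gives $TV(p_{i,T},\pi)\ge c(K,T)>0$. By Pinsker's inequality and $A_i=1$, the printed inequality holds literally in this case, simply because a large hidden constant makes its right-hand side exceed one. Theorem 4.1 does not exploit this, since its constant on the prior term is absolute.

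**Remark 4.6. Two Variants of the Setting.** An SDE sampler generally has unbounded support. The support hypothesis can be enforced by discarding generated samples outside the cube. This raises the model density $q$ on the support of $p_k$, so it cannot increase $TV(q,p_k)=\int(p_k-q)_+$. The theorem therefore also holds for this loop, with only $p_0$ assumed to be supported in the cube.

The appendix of Fu et al. writes the empirical gradient using sampled noisy points labeled by the true score, and treats both as bounded. That loss also has the form given in Lemma A.2, with $\|b\|\lesssim\sqrt d$. Our proof then applies with $R_k+\sqrt d$ in place of $R_k$, and Corollary 4.3 is unchanged.

## 5. Conclusion

The TV bound for self-consuming diffusion models follows from one covariance inequality, used twice, together with convexity of the training loss. No auxiliary training dynamics are needed. The argument also separates the $n^{-1/4}$ training error from the approximation error of the feature class, which more data cannot remove.

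## Appendix A. Auxiliary Lemmas

We quote three textbook results.

- **Pinsker's inequality.** $TV(P,Q)\le\sqrt{KL(P\|Q)/2}$.
- **McDiarmid's inequality.** Suppose a function $\Phi$ of $n$ independent variables changes by at most $c$ when one variable changes. Then $\Phi\le\mathbb E\Phi+c\sqrt{n\ell/2}$ with probability at least $1-e^{-\ell}$.
- **Girsanov's theorem.** Let $W$ be a Brownian motion under $P$, and let $v$ be progressively measurable with $\int_0^T\|v\|^2dr$ bounded by a constant. Then $dQ=\exp(\int_0^Tv\cdot dW-\frac12\int_0^T\|v\|^2dr)\,dP$ is a probability measure that agrees with $P$ at time zero. Under $Q$, the process $W-\int_0^\cdot v\,dr$ is a Brownian motion.

**Lemma A.1 (Covariance comparison).** *Let $B_1,\dots,B_N$ be i.i.d. positive semidefinite operators of trace at most $\kappa$ on a separable real Hilbert space. Let $B=\mathbb EB_1$ and $\hat B=\frac1N\sum_jB_j$. For $\ell>0$, with probability at least $1-e^{-\ell}$,*

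$$B\preceq2\hat B+\kappa\Big(\frac3{\sqrt N}+\frac{2\ell}N\Big)I .$$

*Proof.* Rescale so that $\kappa=1$, and use the Hilbert–Schmidt norm. Put $Z_j=B/2-B_j$, so that $\|Z_j\|\le3/2$. Let $\mathcal U$ be the closed convex set of positive semidefinite operators of norm at most one. Set $U_1=0$, and let $U_{j+1}$ be the projection of $U_j+\nu Z_j$ onto $\mathcal U$, where $\nu=2/(3\sqrt N)$. For every $U\in\mathcal U$,

$$\|U_{j+1}-U\|^2\le\|U_j-U\|^2+2\nu\langle U_j-U,Z_j\rangle+\tfrac1N .$$

Summing over $j$ gives

$$\sum_j\langle U,Z_j\rangle\le\tfrac32\sqrt N+S,\qquad S=\sum_j\langle U_j,Z_j\rangle .$$

Conditionally on $B_1,\dots,B_{j-1}$, we have $\langle U_j,Z_j\rangle=\frac12\mathbb Ey-y$, where $y=\langle U_j,B_j\rangle\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb Ee^{-y}\le e^{-\mathbb Ey/2}$. Hence $\mathbb Ee^S\le1$, and Markov's inequality gives $S\le\ell$ with probability at least $1-e^{-\ell}$. On this event, take $U=z\otimes z$ for each unit vector $z$. ∎

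The next two lemmas concern one generation under Conditions 1 and 2. Since $\|w\|_1+\|u\|_1\le1$, Minkowski's inequality gives, for every $x$ in the cube,

$$\mathbb E_t\Big[\lambda(t)\,\mathbb E\big[\psi_{w,u}(x(t),t)^2\mid x(0)=x\big]\Big]\le K^3 . \tag{2}$$

In particular, $\|\psi_{w,u}\|_\mu^2\le K^3$.

**Lemma A.2 (The losses are quadratic).** *Fix the neurons and suppose that $\widetilde{\mathcal L}(0)<\infty$. There is a function $F(\theta;x)=\langle\theta,\theta H(x)\rangle+2\langle\theta,b(x)\rangle$, with $H(x)\succeq0$, $\operatorname{tr}H(x)\le K^3$ and $\|b(x)\|\le K$, such that*

$$\hat{\mathcal L}(\theta)=\frac1n\sum_lF(\theta;x^l),\qquad \widetilde{\mathcal L}(\theta)=\mathbb E_{x\sim p}F(\theta;x)+\widetilde{\mathcal L}(0).$$

*Moreover, $\|s_\theta\|_\mu^2=\langle\theta,\theta H\rangle$, where $H=\mathbb E_{x\sim p}H(x)$.*

*Proof.* For $q=p_t$ or $q=p_{t|0}(\cdot|x)$, integration by parts gives $-\mathbb E_q[s_\theta\cdot\nabla\log q]=\mathbb E_q\operatorname{div}s_\theta$. This is valid because $s_\theta$ is Lipschitz and $q$ has finite second moment and Fisher information. The identities therefore hold with

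$$H(x)_{jj'}=\mathbb E_t\big[\lambda\,\mathbb E[\phi_j\phi_{j'}\mid x(0)=x]\big],\qquad b(x)^j=\mathbb E_t\big[\lambda\,\mathbb E[\nabla\phi_j\mid x(0)=x]\big],$$

where the features are evaluated at $(x(t),t)$. The bounds follow from (2) and $\|\nabla\phi_j\|\le m^{-1/2}$. ∎

**Lemma A.3 (From score error to TV distance).** *For every $\theta$,*

$$TV(p_\theta,p)\le\tfrac12\sqrt{KT\widetilde{\mathcal L}(\theta)}+\sqrt{\tfrac12KL(p_T\|\pi)} .$$

*Proof.* Assume $\widetilde{\mathcal L}(\theta)<\infty$. The sampler has Lipschitz drift, so its equation has a unique solution. Let $q$ be its output law when started from $p_T$. Then $TV(p_\theta,q)\le TV(\pi,p_T)$, which Pinsker's inequality bounds by the second term.

Let $v_r$ be $g\,(s_\theta-\nabla\log p_t)$ evaluated at $(Y_r,T-r)$, so that $\mathbb E\int_0^T\|v\|^2dr\le KT\widetilde{\mathcal L}(\theta)$. Let $\zeta$ be the first time at which $\int_0^\cdot\|v\|^2dr$ reaches $M$, or $T$ if it never does. Let $Y^M$ follow $Y$ until $\zeta$ and the sampler's equation, driven by $\bar W$, afterwards.

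Apply Girsanov's theorem to $v_r\mathbf 1_{r\le\zeta}$. Under the new measure $Q$, the process $Y^M$ solves the sampler's equation on all of $[0,T]$, so $Y_T^M\sim q$. Also $KL(P\|Q)=\frac12\mathbb E\int_0^\zeta\|v\|^2dr$. Pinsker's inequality gives

$$TV(p,q)\le P(\zeta<T)+\tfrac12\sqrt{KT\widetilde{\mathcal L}(\theta)} .$$

As $M\to\infty$, the first term vanishes by Markov's inequality. ∎

## Appendix B. Proof of Theorem 4.1

Throughout, $\lesssim$ hides constants that depend only on $K$ and $T$. Fix $k$, condition on the earlier generations, and drop the generation index. Put $\eta=n^{-1/2}$ and $\ell=\log(3(i+1)/\delta)\ge1$. Steps 1–3 show that, with probability at least $1-3e^{-\ell}$,

$$TV(p_{\theta_{k+1}},p_k)\le C\big(R\sqrt{\eta\ell}+\varepsilon\big)+\sqrt{\tfrac12KL(p_{k,T}\|\pi)} . \tag{3}$$

Since $TV\le1\le R$, we may assume that $\ell\le\sqrt n$ and $\varepsilon<\infty$. By (2), $\|\bar s_a\|_\mu<\infty$, and so $\widetilde{\mathcal L}(0)<\infty$. Condition 3 gives $1/\tau\asymp\eta$. It also shows that, for both $N=m$ and $N=n$, the conclusion of Lemma A.1 with $\kappa=K^3$ implies $B\preceq C(\hat B+\eta I)$.

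**Step 1: The neurons.** Apply Lemma A.1 to the operators $\psi_{w_j,u_j}\otimes\psi_{w_j,u_j}$ on $L^2(\mu)$, and sum over the $d$ coordinates. With probability at least $1-e^{-\ell}$, every $h\in L^2(\mu;\mathbb R^d)$ satisfies

$$\mathbb E_{\rho_0}\Big\|\int h\,\psi_{w,u}\,d\mu\Big\|^2\lesssim\sum_{j=1}^m\Big\|\int h\,\phi_j\,d\mu\Big\|^2+\eta\|h\|_\mu^2 . \tag{4}$$

Let $\vartheta$ minimize $\|\bar s_a-s_\theta\|_\mu^2+\eta\|\theta\|^2$. Let $V$ be the minimum value and put $h=\bar s_a-s_\vartheta$. The first-order condition is $\int h\,\phi_j\,d\mu=\eta\vartheta^j$. It implies that $\langle h,s_\vartheta\rangle_\mu=\eta\|\vartheta\|^2$ and that the right-hand side of (4) equals $\eta V$. By Cauchy–Schwarz,

$$V=\langle h,\bar s_a\rangle_\mu=\mathbb E_{\rho_0}\Big[a(w,u)\cdot\int h\,\psi_{w,u}\,d\mu\Big]\lesssim R\sqrt{\eta V} .$$

Thus $V\lesssim R^2\eta$, which gives

$$\|\vartheta\|\lesssim R,\qquad \sqrt{\widetilde{\mathcal L}(\vartheta)}\lesssim\varepsilon+R\sqrt\eta . \tag{5}$$

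**Step 2: The samples.** Condition also on the neurons, which fixes $\vartheta$. Let $\hat H=\frac1n\sum_lH(x^l)$. By Lemmas A.1 and A.2, with probability at least $1-e^{-\ell}$,

$$\|s_\theta\|_\mu^2\lesssim\langle\theta,\theta\hat H\rangle+\eta\|\theta\|^2\qquad\text{for all }\theta. \tag{6}$$

Let $\xi=\nabla\hat{\mathcal L}(\vartheta)-\nabla\widetilde{\mathcal L}(\vartheta)$. This is the centered average of the i.i.d. matrices $2\vartheta H(x^l)+2b(x^l)$, whose norms are at most $G=2K^3\|\vartheta\|+2K\lesssim R$. Hence $\mathbb E\|\xi\|^2\le G^2/n$, and changing one sample changes $\|\xi\|$ by at most $2G/n$. By McDiarmid's inequality, with probability at least $1-e^{-\ell}$,

$$\|\xi\|\lesssim R\,\eta\sqrt\ell . \tag{7}$$

**Step 3: The flow.** Assume (5)–(7). Convexity of $\hat{\mathcal L}$ gives

$$\frac d{dr}\,\frac12\|\hat\theta(r)-\vartheta\|^2=\big\langle\nabla\hat{\mathcal L}(\hat\theta(r)),\,\vartheta-\hat\theta(r)\big\rangle\le\hat{\mathcal L}(\vartheta)-\hat{\mathcal L}(\hat\theta(r)).$$

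Integrate over $[0,\tau]$, using that $\hat{\mathcal L}$ decreases along the flow. With $\Delta=\hat\theta(\tau)-\vartheta$, we obtain

$$\hat{\mathcal L}(\vartheta+\Delta)-\hat{\mathcal L}(\vartheta)+\frac{\|\Delta\|^2}{2\tau}\le\frac{\|\theta_0-\vartheta\|^2}{2\tau}. \tag{8}$$

Define $D\ge0$ by $D^2=\langle\Delta,\Delta\hat H\rangle+\|\Delta\|^2/(2\tau)$. Then $\|\Delta\|\lesssim D/\sqrt\eta$, and (6) gives $\|s_\Delta\|_\mu\lesssim D$. Since $\hat{\mathcal L}$ is quadratic, the left-hand side of (8) equals

$$D^2+\langle\nabla\hat{\mathcal L}(\vartheta),\Delta\rangle=D^2+2\langle s_\vartheta-\nabla\log p_t,\,s_\Delta\rangle_\mu+\langle\xi,\Delta\rangle .$$

Cauchy–Schwarz, (5) and (7) now yield

$$D^2\lesssim R^2\eta+\big(\varepsilon+R\sqrt{\eta\ell}\big)D .$$

Hence $D\lesssim\varepsilon+R\sqrt{\eta\ell}$, and

$$\sqrt{\widetilde{\mathcal L}(\hat\theta(\tau))}\le\sqrt{\widetilde{\mathcal L}(\vartheta)}+\|s_\Delta\|_\mu\lesssim\varepsilon+R\sqrt{\eta\ell}.$$

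Lemma A.3 gives (3).

**Step 4: The generations.** By a union bound, (3) holds for all $0\le k\le i$ with probability at least $1-3(i+1)e^{-\ell}=1-\delta$. Put $\gamma_j=TV(p_{\theta_{j+1}},p_j)$ and $\Gamma_j=TV(p_{\theta_{j+1}},p_0)$. The triangle inequality and convexity of TV give

$$\Gamma_j\le\gamma_j+\sum_{k<j}\beta_j^{k+1}\Gamma_k .$$

Multiply by $A_j$, sum over $0\le j\le i$, and use the definition of $A_k$:

$$\sum_{j\le i}A_j\Gamma_j\le\sum_{j\le i}A_j\gamma_j+\sum_{k<i}A_k\Gamma_k .$$

Canceling the common terms leaves $\Gamma_i\le\sum_{j\le i}A_j\gamma_j$. Substituting (3) proves the theorem. ∎
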